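\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\EL}{\operatorname{ELBO}_p}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nd}[1]{\|#1\|_D}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}

\title{\bf A short proof of a corrected variational Bernstein--von Mises theorem with increasing parameter dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational Bayes (VB) is widely used in latent variable models, and Yan, Xu and Wang (2025) stated a finite-sample Bernstein--von Mises theorem for it in growing dimension. That theorem is false as stated: its normal approximation fails in a Gaussian random effects model, and its concentration bound needs a further global condition. We prove a corrected theorem, with the complete-data information in the limiting covariance and one added condition. The squared total variation error keeps the claimed order $\sqrt{p^3/n}$. When the latent variables carry no missing information, both original bounds follow under the added condition. The proof is short and self-contained. It expands the evidence lower bound once and uses no approximation of the exact posterior or its normalizing constant.
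\end{abstract}

\section{Introduction}

Variational Bayes replaces a posterior distribution by the nearest member of a tractable family \citep{blei}. To interpret its output, one needs to know where this approximation is centered and how widely it is spread. A variational Bernstein--von Mises theorem answers both questions.

In fixed dimension, \citet{wangblei} studied normal limits for a general class of latent variable models. \citet{wangtitt} had shown that variational covariances in mixtures are too small. \citet{hanyang} proved that the limiting mean-field precision is the diagonal of the \emph{complete-data} information, and \citet{zhangyang} extended this to misspecified models. These two papers are the closest to ours, and the form of the limit below is theirs. They allow non-Gaussian factors and weaker moment assumptions. However, the constants in their normal approximations depend on the dimension, and their proofs pass through posterior contraction and sub-Gaussian tail bounds for the variational distribution. Overfitted mixtures of fixed dimension are treated by \citet{pham}.

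In growing dimension, \citet{spokoiny} proved a finite-sample theorem for the exact posterior. \citet{katsevich} and \citet{sheng} obtained bounds for variational approximations without local latent variables. Such variables are included by \citet{yxw}, hereafter YXW. Their main result, Theorem~5, gives the diagonal of the \emph{observed-data} information as the limiting precision.

We work in the setting of YXW. The pairs $(x_i,z_i)$, $i\le n$, are independent draws from $p(x_i,z_i\mid\theta_0)$, and only $x=(x_i)$ is observed. The prior $\Pi$ on $\mathbb R^p$ has density $p(\theta)$. Let $\cQ$ be the family of distributions $q=N(m,\diag(v)/n)$ with all $v_j>0$. A VB posterior $q^*$ is a maximizer over $\cQ$ of the profiled evidence lower bound
\[
\EL(q)=\sup_{w}\iint q(\theta)w(z)\log\frac{p(\theta)\,p(x,z\mid\theta)}{q(\theta)w(z)}\,\mathrm d\theta\,\mathrm dz ,
\]
where $w$ ranges over product densities $\prod_i w_i(z_i)$. Our results are the following.
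\begin{itemize}
\item[(1)] Neither part of Theorem~5 of YXW follows from its hypotheses. We give a counterexample to each, so the theorem cannot be proved at its stated strength.
\item[(2)] We prove both parts after correcting the covariance and adding one condition, (C9). Two conditions of YXW are not needed.
\item[(3)] Under (C9), the bounds of YXW hold exactly as stated when $p(z\mid x,\theta)$ does not depend on $\theta$. In a fixed regular model, their limit is correct if and only if no information is missing.
\end{itemize}
The proof rests on one observation. Up to a constant and a small error,
\[
\EL(q)\approx\log p(x\mid m)+\frac12\sum_{j=1}^p(\log v_j-J_{jj}v_j),
\]
where $J$ is the complete-data information. The mean and the variances separate, and the maximizer can be read off. This replaces the Laplace approximation, the Gaussian tail estimates and the three theorems on the ``VB bridge'' used by YXW.

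Section~\ref{sec:prelim} gives the conditions and a bound on Taylor remainders. Section~\ref{sec:counter} contains the counterexamples, and Section~\ref{sec:main} the corrected theorem. Section~\ref{sec:gmm} looks at Gaussian mixtures, and Section~\ref{sec:concl} concludes. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\rho(A)$ for the spectral norm of a symmetric matrix, and $\diag^{-1}(A)$ for the inverse of its diagonal part. The total variation distance is $\|P-Q\|_{\rm TV}=\sup_A|P(A)-Q(A)|$. The symbol $\E$ denotes expectation over $(x,z)$ under $\theta_0$, and $E_q$ denotes integration over $\theta\sim q$. The relation $\lesssim$ hides a constant independent of $n$ and $p$.

All model densities are positive. Put
\[
\ell(\theta,z)=\log p(x,z\mid\theta),\qquad M_n(\theta)=\log p(x\mid\theta),\qquad \bar\ell=\E\ell,\qquad \bar M=\E M_n .
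\]
These four functions are assumed twice continuously differentiable on $\mathbb R^p$. The conditional density of $z$ given $x$ is $P_\theta(z)=e^{\ell(\theta,z)-M_n(\theta)}$. Let $\theta^*$ maximize $\bar M$, and set
\[
D_0^2=nV=-\nabla^2\bar M(\theta^*)\succ0,\qquad nJ=-\nabla^2\bar\ell(\theta^*),\qquad \Delta_n=V^{-1}\nabla M_n(\theta^*)/\sqrt n .
\]
Write $\nd{u}=\|D_0u\|$, and define the radius of $q$ by $r(q)^2=E_q\nd{\theta-\theta^*}^2$.

Besides the inequalities of Markov, Jensen, H\"older and Minkowski, we use four textbook facts.
\begin{itemize}
\item The Gibbs formula: $\log\int e^F\mathrm d\mu=\sup_Q\{\int F\,\mathrm dQ-\KL(Q\|\mu)\}$, with maximizer $\mathrm dQ\propto e^F\mathrm d\mu$.
\item Pinsker's inequality: $2\|P-Q\|_{\rm TV}^2\le\KL(P\|Q)$.
\item The Paley--Zygmund inequality: $P(X>EX/4)\ge\frac9{16}(EX)^2/EX^2$ for $X\ge0$.
\item A subset of a $p$-dimensional ball of radius $t$ has an $h$-net with at most $(1+2t/h)^p$ points.
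\end{itemize}
A normal variable $U$ with any mean satisfies $EU^4\le3(EU^2)^2$. By the Minkowski and Paley--Zygmund inequalities, every Gaussian $q$ with $r(q)>0$ therefore satisfies
\begin{equation}\label{eq:pz}
E_q\nd{\theta-\theta^*}^4\le3r(q)^4,\qquad q\{\nd{\theta-\theta^*}>r(q)/2\}\ge\tfrac3{16}>\tfrac16 .
\end{equation}

\subsection{The profiled evidence lower bound}

Since $E_q\ell(\theta,z)$ is a sum over $i$, the maximizer in the Gibbs formula is a product density. Hence
\begin{equation}\label{eq:profile}
\EL(q)=\log\int e^{E_q\ell(\theta,z)}\mathrm dz-\KL(q\|\Pi)\le E_qM_n-\KL(q\|\Pi),
\end{equation}
where the last step is Jensen's inequality, $\int e^{E_q\log P_\theta(z)}\mathrm dz\le1$. The identity is standard; see Lemma~1 of \citet{hanyang}. For the same reason, the ``variational log-likelihood'' of YXW equals $M_n$. The formula for the Gaussian entropy gives
\begin{equation}\label{eq:entropy}
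-\KL(q\|\Pi)=\log B+E_q\log\frac{p(\theta)}{p(\theta^*)}+\frac12\sum_j\log(eJ_{jj}v_j),
\end{equation}
where $B=p(\theta^*)\prod_j\{2\pi/(nJ_{jj})\}^{1/2}$.

\subsection{The regularity conditions}

We recall the conditions of YXW with their labels. Say that a random function $f$ has \emph{Hessian scale} $\tau$ if
\begin{equation}\label{eq:scale}
\log\E\exp\Big\{\frac\lambda\tau\,\frac{\gamma_1^\top\nabla^2f(\theta)\gamma_2}{\nd{\gamma_1}\nd{\gamma_2}}\Big\}\le\frac{\tau_1^2\lambda^2}2
\end{equation}
for all $\theta$, all $\gamma_1,\gamma_2\ne0$ and all $|\lambda|\le\bar\lambda$. Here $\tau_1\ge1$ is a constant and $\bar\lambda\gtrsim p$.
\begin{itemize}
\item[(C1)] $\rho\big(D_0^{-1}\nabla^2\bar M(\theta)D_0^{-1}+I_p\big)\le\delta_1\le1/2$ whenever $\nd{\theta-\theta^*}\le r_0$.
\item[(C2)] With $\Sigma_0^2=\operatorname{Var}\nabla M_n(\theta^*)$, we have $\log\E\exp\{\lambda\gamma^\top\nabla M_n(\theta^*)/\|\Sigma_0\gamma\|\}\le\tau_1^2\lambda^2/2$ for $\gamma\neq0$ and $|\lambda|\le\tau_2$.
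\item[(C3)] $M_n-\bar M$ has Hessian scale $\tau_3$.
\item[(C4)] $\bar M(\theta^*)-\bar M(\theta)\ge\delta_3(t)t^2$ whenever $\nd{\theta-\theta^*}=t\ge r_0$, where $t\delta_3(t)$ is positive and non-decreasing.
\item[(C5)] $\Sigma_0^2\preceq\tau_4^2D_0^2$.
\item[(C6)] The prior density is positive and $\rho(\nabla^2\log p(\theta))\le\tau_5$.
\item[(C7)] $\ell-\bar\ell$ has Hessian scale $\tau_6$.
\item[(C8)] For some positive constants $C_1,C_2,s_1,s_2$ and all $\theta,\theta'$,
\begin{align*}
\rho\big(\nabla^2\bar M(\theta)-\nabla^2\bar M(\theta')\big)&\le nC_1\|\theta-\theta'\|^{s_1},\\
\rho\big(\nabla^2\bar\ell(\theta)-\nabla^2\bar\ell(\theta')\big)&\le nC_2\|\theta-\theta'\|^{s_2}.
\end{align*}
\end{itemize}
Two points of interpretation should be noted. We take the range of $\lambda$ in \eqref{eq:scale} to be uniform in $\theta$, as YXW do in their appendix. In (C7) and (C8) we average over both $x$ and $z$, whereas their mixture example holds $z$ fixed. Our counterexamples satisfy the conditions under either reading.

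The function $\bar M$ is maximized at $\theta_0$, and (C1) and (C4) make the maximizer unique. Thus $\theta^*=\theta_0$, which we use throughout. The function $\bar\ell-\bar M=\E\log P_\theta(z)$ is also maximized at $\theta_0$, so $J\succeq V$. The difference $J-V$ is the missing information \citep{louis}. Put
\[
\kappa=\rho(V^{-1/2}JV^{-1/2})\ge1,\qquad
\delta_c=\sup_{\nd{\theta-\theta^*}\le r_0}\rho\big(D_0^{-1}\{\nabla^2\bar\ell(\theta)+nJ\}D_0^{-1}\big).
\]
The number $\delta_c$ is the complete-data analogue of $\delta_1$, and it is controlled by (C8).

Fix a number $d\ge p\log(e\kappa)$ and a constant $c_0>0$ with $c_0\sqrt d\le\bar\lambda$. When $\kappa$ is bounded, $d$ may be any large constant multiple of $p$. From now on, $C$ denotes constants depending only on $\tau_1,\tau_5,c_0,C_2,s_2$. Constants $C_L$ and $c_L$ may also depend on $L$.

\subsection{A bound for Taylor remainders}

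\begin{lemma}\label{lem:chain}
Let $f$ have Hessian scale $\tau$, and put $\zeta(\theta)=f(\theta)-f(\theta^*)-(\theta-\theta^*)^\top\nabla f(\theta^*)$. There is a random variable $Y\ge0$ with $\E e^Y\le e^{Cd}$ such that
\[
E_q|\zeta|\le C\tau d^{-1/2}\,t^2(Y+\log t)
\]
for all $t\ge2$ and all Gaussian $q$, including point masses, with $r(q)\le t$.
\end{lemma}

\textit{Proof sketch of Lemma \ref{lem:chain}.} This is the chaining argument of \citet{dudley} on balls of radius $2^j$. It is written out in Appendix~\ref{app:chain}.

\section{The stated theorem and two counterexamples}\label{sec:counter}

Let $z_{\mathbb H}(y)$ equal $\sqrt{4p+2y}$ if $4p+2y\le\tau_2^2$, and $(2p+y)/\tau_2+\tau_2/2$ otherwise. In both cases $z_{\mathbb H}(y)\ge2\sqrt p$ for $y\ge0$. With $\underline V=\min_jV_{jj}$, define
\begin{align*}
R_n&=r_0^2\{\delta_1+6\tau_1\tau_3z_{\mathbb H}(y)\}+\frac{\|\Delta_n\|^2+\|\nabla\log p(\theta^*)\|^2}{\sqrt n}+\frac{\tr V^{-1}+\tr\diag^{-1}(V)}n,\\
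H(u,s)&=\frac u{\underline V}\Big(\frac u{n\underline V}\Big)^{s/2},\qquad S_n=R_n+H(p,s_1)+H(p,s_2).
\end{align*}
Let $\tilde q^*$ be the law of $\sqrt n(\theta-\theta^*)$ under $q^*$. Theorem~5 of YXW assumes (C1)--(C8), $\rho(V^{-1})\lesssim\sqrt n$ and $r_0^2/p$ large. It asserts that, for some $c>0$, with probability at least $1-5e^{-y}-e^{-cp}-e^{-cr_0^2}$,
\begin{align}
q^*\{\|\theta-\theta^*\|>\eta\}&\lesssim\frac{p+S_n}{\lambda_{\min}(V)n\eta^2+\Delta_n^\top V\Delta_n},\tag{S1}\label{S1}\\
\big\|\tilde q^*-N(\Delta_n,\diag^{-1}(V))\big\|_{\rm TV}^2&\lesssim\frac{\max_jV_{jj}}{\lambda_{\min}(V)}\,S_n.\tag{S2}\label{S2}
\end{align}
In both examples we take $y=r_0^2=p\log n$, so that the asserted probability stays away from zero as $n\to\infty$.

\begin{proposition}\label{prop:cov}
Let $z_i\sim N(\theta,I_p)$, $x_i\mid z_i\sim N(z_i,I_p)$, $\Pi=N(0,I_p)$, $\theta_0=0$ and $1\le p\le n^{1/4}$. The hypotheses of YXW hold, and the right side of \eqref{S2} tends to zero in probability. Yet, for every $n$ and every sample,
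\[
\big\|\tilde q^*-N(\Delta_n,\diag^{-1}(V))\big\|_{\rm TV}>0.16 .
\]
\end{proposition}

\textit{Proof sketch of Proposition \ref{prop:cov}.} Each variance of $\tilde q^*$ is $n/(n+1)$, whereas $1/V_{jj}=2$.

\begin{remark}
The error enters in the proof of Lemma~4 of YXW. There the Hessian at $m$ of $\theta\mapsto\int P_m(z)\ell(\theta,z)\,\mathrm dz$ is identified with $\nabla^2M_n(m)$. The two differ by the missing information. In Proposition~\ref{prop:cov} the gap in \eqref{eq:profile} is exactly $\sum_jv_j/4$, which does not vanish as $n$ grows.
\end{remark}

The second example shows that (C1)--(C8) do not locate the global maximizer. Its prior depends on $n$, as a finite-sample statement permits, but the constant in (C6) does not.

\begin{proposition}\label{prop:loc}
Let $p=1$, let $z_i$ be constant, and let $x_i$ have density proportional to $\exp\{-\sqrt{1+(x_i-\theta)^2}\}$, with $\theta_0=0$. Take
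\[
p(\theta)\propto\exp\big\{-\theta^2/2+2n^2\sqrt{n^4+\theta^2}\big\}.
\]
The hypotheses of YXW hold. For $\eta=1$, the right side of \eqref{S1} is $O_P(1/n)$, while the left side tends to one uniformly over samples.
\end{proposition}

\textit{Proof sketch of Proposition \ref{prop:loc}.} At distance $\sqrt3n^2$ the log-prior has gained $n^4/2$, and the log-likelihood has lost only $O(n^3)$.

\section{Non-asymptotic properties of the VB posterior}\label{sec:main}

The correct reference distribution is
\[
q_0=N\big(\bar\theta,\diag^{-1}(J)/n\big),\qquad\bar\theta=\theta^*+\Delta_n/\sqrt n .
\]
With $\phi(u)=u-1-\log u\ge0$, we measure the discrepancy of $q\in\cQ$ from $q_0$ by
\[
\cD(q)=\frac12\nd{m-\bar\theta}^2+\frac12\sum_j\phi(J_{jj}v_j).
\]
Put $g=\|D_0^{-1}\nabla\log p(\theta^*)\|$, $\nu=\rho(V^{-1})/n$ and $b_n=M_n(\theta^*)+\log B$. The error terms are
\[
E_n=d\{\delta_1+\delta_c+(\tau_3+\kappa\tau_6)\sqrt d\}+H(d,s_2)+g^2,\qquad
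U_n=\frac{\|\Delta_n\|^2+\tr\diag^{-1}(J)}n .
\]

\begin{lemma}[Expansion of the evidence lower bound]\label{lem:exp}
Assume (C1), (C3), (C7) and (C8). There is an event $\Omega$ of probability at least $1-e^{-d}/2$ on which the following holds for every $L\ge2$. If $r_0\ge2L\sqrt d$ and $(\tau_3+\tau_6)\sqrt d\le c_L$, for a sufficiently small $c_L\in(0,1]$, then $r(q_0)\le C\sqrt d$, and
\[
\Big|\EL(q)-b_n-\frac12\Delta_n^\top V\Delta_n+\cD(q)-E_q\log\frac{p(\theta)}{p(\theta^*)}\Big|\le C_LE_n
\]
for all $q\in\cQ$ with $r(q)\le L\sqrt d$.
\end{lemma}

\textit{Proof sketch of Lemma \ref{lem:exp}.} In \eqref{eq:profile}, $E_q\ell(\theta,z)$ equals $\ell(m,z)-\frac12\sum_jJ_{jj}v_j$ plus a remainder. Lemma~\ref{lem:chain} controls the remainder under $P_{\theta^*}$. The Cauchy--Schwarz inequality transfers this control to $P_m$.

By Proposition~\ref{prop:loc}, a statement about the global maximizer needs a further condition. Let
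\[
a=\sqrt{d+E_n},\qquad\varepsilon(t)=a/t+(\tau_3+\tau_6)\sqrt d+\tau_3\log t+\nu,
\]
and let $K_*$ be a sufficiently large constant of the same kind as $C$.
\begin{itemize}
\item[(C9)] For some $R\ge r_0\ge1$,
\[
\delta_3(t)\ge K_*\varepsilon(t)\quad(r_0\le t\le R),\qquad
\Pi\{\nd{\theta-\theta^*}>R\}\le\big(Be^{-K_*a^2}\big)^6 .
\]
\end{itemize}
The first inequality asks that the separation in (C4) exceed the noise up to radius $R$. A requirement of this type appears in \citet{spokoiny}. The second is a remaining-mass condition in the style of \citet{ggv}. Since (C1) forces $\delta_3(r_0)\le3/4$, Condition (C9) implies
\begin{equation}\label{eq:small}
\varepsilon(r_0)\le1/K_*,\qquad\text{so}\qquad r_0\ge K_*\sqrt d,\qquad(\tau_3+\tau_6)\sqrt d+\nu\le1/K_* .
\end{equation}

\begin{theorem}\label{thm:rates}
Assume (C1), (C3), (C4) and (C6)--(C9). With probability at least $1-e^{-d}$, every $q\in\cQ$ with $\EL(q)\ge\EL(q_0)$ satisfies
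\[
r(q)^2+\Delta_n^\top V\Delta_n\le C(d+E_n).
\]
If $E_n\le d$, it also satisfies $\cD(q)\le C(E_n+U_n)$.
\end{theorem}

\textit{Proof sketch of Theorem \ref{thm:rates}.} By \eqref{eq:pz}, a Gaussian of large radius has a sixth of its mass far from $\theta^*$. The upper bound in \eqref{eq:profile} then puts it below $q_0$. For the remaining $q$, we apply Lemma~\ref{lem:exp} at $q$ and at $q_0$ and subtract.

\begin{theorem}[Corrected variational Bernstein--von Mises theorem]\label{thm:bvm}
Under the conditions of Theorem~\ref{thm:rates}, with probability at least $1-e^{-d}$, every VB posterior satisfies:
\begin{itemize}
\item[(1)] for all $\eta>0$,
\[
q^*\{\|\theta-\theta^*\|>\eta\}\le C\,\frac{d+E_n}{\lambda_{\min}(V)n\eta^2+\Delta_n^\top V\Delta_n};
\]
\item[(2)]
\[
\big\|\tilde q^*-N(\Delta_n,\diag^{-1}(J))\big\|_{\rm TV}^2\le C\,\frac{\max_jJ_{jj}}{\lambda_{\min}(V)}\,(E_n+U_n).
\]
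\end{itemize}
\end{theorem}

\textit{Proof sketch of Theorem \ref{thm:bvm}.} Combine Theorem~\ref{thm:rates} with the inequalities of Markov and Pinsker.

The next corollary returns to the error terms of YXW. It allows $V$ to be ill-conditioned.

\begin{corollary}\label{cor:printed}
Assume the conditions of Theorem~\ref{thm:rates} with $d=p\log(e\kappa)$, and let $\rho(V^{-1})\lesssim\sqrt n$. With probability at least $1-e^{-p}$, the following hold for all $y\ge0$.
\begin{itemize}
\item[(i)] If $\kappa\lesssim1$ and $\delta_c+\tau_6\sqrt p\lesssim\delta_1+\tau_3\sqrt p$, then \eqref{S1} holds as stated, and \eqref{S2} holds with $J$ in place of $V$ on its left side.
\item[(ii)] If $p(z\mid x,\theta)$ does not depend on $\theta$, then \eqref{S1} and \eqref{S2} both hold as stated.
\end{itemize}
\end{corollary}

Applied to the model with $z$ integrated out, part (ii) also covers the VB bridge of YXW. We next verify (C9) in the regular case.

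\begin{corollary}\label{cor:regular}
Assume (C3), (C7) and (C8) with $\tau_3,\tau_6\lesssim n^{-1/2}$ and $s_1=s_2=1$. Let the eigenvalues of $V$ and $J$ be bounded away from zero and infinity. Suppose that $\Pi=N(0,I_p)$, $\|\theta^*\|^2\lesssim p$, and
\[
\bar M(\theta^*)-\bar M(\theta)\gtrsim n\min\{\|\theta-\theta^*\|,\|\theta-\theta^*\|^2\}.
\]
If $p^3=o(n)$, then $q^*\{\|\theta-\theta^*\|>\eta\}=O_P(p/(n\eta^2))$ and
\[
\big\|\tilde q^*-N(\Delta_n,\diag^{-1}(J))\big\|_{\rm TV}^2=O_P\big(\sqrt{p^3/n}\big).
\]
\end{corollary}

\begin{remark}
Take a fixed model covered by Corollary~\ref{cor:regular}. The left side of \eqref{S2} tends to zero exactly when $J$ and $V$ have the same diagonal. Since $J-V\succeq0$, this means $J=V$. So the change of covariance is forced whenever any information is missing.
\end{remark}

\begin{remark}
The proofs of YXW also use global assumptions beyond (C1)--(C8). The proof of their Lemma~2 imposes an inequality on the prior, and the proof of their Theorem~1 restricts the search range of $(m,v)$. Suppose we likewise maximize only over $\{q\in\cQ:r(q)\le L\sqrt d\}$, with $L$ large. Then Theorem~\ref{thm:bvm} holds, with $C_L$ in place of $C$, under (C6), the hypotheses of Lemma~\ref{lem:exp} and $8\tau_5\nu\le1$. Only Step~3 of Appendix~\ref{app:rates} is needed, and (C4) and (C9) can be dropped.
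\end{remark}

\section{An illustration with multivariate Gaussian mixtures}\label{sec:gmm}

The example of YXW is the mixture $K^{-1}\sum_{k=1}^KN(\mu_k,I_p)$, $K\ge2$. We give the means independent $N(0,\sigma^2I_p)$ priors. Permuting distinct means leaves $\bar M$ unchanged, so (C4) fails on the full parameter space. The role of $J$ can still be checked directly.

Let $\varphi_{ik}$ be the optimal variational probability that $z_i=k$. The variance parameter $v_{kj}$ of $\mu_{kj}$ enters the evidence lower bound through $\frac12\log v_{kj}-v_{kj}(\sum_i\varphi_{ik}+\sigma^{-2})/(2n)$. Maximizing and summing over $k$ gives, for every sample,
\[
\sum_{k=1}^K\frac1{v_{kj}}=1+\frac K{n\sigma^2}.
\]
This agrees with $J=I_{Kp}/K$. On the other hand, let $w_k\in(0,1)$ be the conditional probability of $z_1=k$ given $x_1$. At the true means,
\[
V_{kj,kj}=\E\{w_k^2(x_{1j}-\mu_{kj})^2\}<\E\{w_k(x_{1j}-\mu_{kj})^2\}=1/K .
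\]
For fixed true means, the variational precisions therefore cannot converge to the diagonal of $V$ under any labelling.

\section{Conclusion}\label{sec:concl}

Theorem~5 of YXW is false as stated, but its rates survive once the covariance is corrected and the maximizer is localized. One expansion of the profiled evidence lower bound shows that the observed-data likelihood determines the mean and that the complete-data curvature determines the variances.

Our argument uses Gaussian variational factors and a correctly specified model, as in the setting of YXW. We do not claim that (C9) is the weakest possible global condition, or that $p^3=o(n)$ is necessary.

\appendix

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}

In Appendices~\ref{app:chain}--\ref{app:bvm} we translate the parameter so that $\theta^*=\theta_0=0$.

Let $\lambda=c_0\sqrt d$ and $\mathcal B_t=\{\nd\theta\le t\}$. For $\theta,\theta'\in\mathcal B_t$ and $\theta_s=\theta'+s(\theta-\theta')$,
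\[
\zeta(\theta)-\zeta(\theta')=\int_0^1\!\!\int_0^1(\theta-\theta')^\top\nabla^2f(u\theta_s)\,\theta_s\,\mathrm du\,\mathrm ds .
\]
If $\nd{\theta-\theta'}\le h$, Jensen's inequality and \eqref{eq:scale} give
\begin{equation}\label{eq:incr}
\E\exp\Big\{\frac{\lambda|\zeta(\theta)-\zeta(\theta')|}{\tau th}\Big\}\le2e^{\tau_1^2\lambda^2/2}\le e^{Cd}.
\end{equation}

Let $\mathcal N_0=\{0\}$. For $i\ge1$, let $\mathcal N_i$ be a $2^{-i}t$-net of $\mathcal B_t$ with at most $5^{ip}$ points. Link each point of $\mathcal N_i$ to a nearest point of $\mathcal N_{i-1}$. Let $X_i$ be the largest value over these links of the exponent in \eqref{eq:incr}, with $h=2^{1-i}t$. Then $\E e^{X_i}\le5^{ip}e^{Cd}$. Put $Y_t=\sum_{i\ge1}2^{-i}X_i$. Summing along links and using continuity gives the first bound below, and H\"older's inequality gives the second:
\[
\sup_{\mathcal B_t}|\zeta|\le\frac{2\tau t^2}\lambda Y_t,\qquad
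\log\E e^{Y_t}\le\sum_{i\ge1}2^{-i}\log\E e^{X_i}\le Cd .
\]

Set $Y=\sup_{j\ge0}(Y_{2^j}-j)\ge0$. Then $\E e^Y\le\sum_je^{-j}\E e^{Y_{2^j}}\le e^{Cd}$. Rounding $T\ge2$ up to a power of two shows that
\[
\sup_{\mathcal B_T}|\zeta|\le C\tau d^{-1/2}T^2(Y+\log T).
\]
Apply this with $T=\max(t,\nd\theta)$ and integrate over $q$. The lemma follows because $\log T\le\log t+T/t$ and, by \eqref{eq:pz}, $E_qT^4\le4t^4$. \qed

\section{Proof of Lemma \ref{lem:exp}}

Let $(\zeta,Y)$ and $(\zeta_c,Y_c)$ be given by Lemma~\ref{lem:chain} for $M_n-\bar M$ and for $\ell-\bar\ell$. The second pair depends on $z$ as well as on $x$. By that lemma and (C8), $M_n$ and $\ell$ are almost surely integrable under every Gaussian.

Let $\mathcal N$ be a $\sqrt d$-net of the sphere $\nd\theta=2\sqrt d$, with at most $5^p$ points. A likelihood ratio has mean one, and $P_0$ is the true conditional density of $z$. So by Markov's inequality, for a suitable $C$, the event
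\[
\Omega=\Big\{e^Y+\int e^{Y_c}P_0\,\mathrm dz+\sum_{\theta\in\mathcal N}e^{M_n(\theta)-M_n(0)}\le e^{Cd}\Big\}
\]
has probability at least $1-e^{-d}/2$. We work on $\Omega$.

\textit{Step 1: the observed likelihood.} Since $\nabla M_n(0)=D_0^2\bar\theta$, we can write
\begin{equation}\label{eq:lan}
\begin{aligned}
M_n(\theta)-M_n(0)&=\theta^\top D_0^2\bar\theta-\tfrac12\nd\theta^2+\alpha(\theta)\\
&=\tfrac12\nd{\bar\theta}^2-\tfrac12\nd{\theta-\bar\theta}^2+\alpha(\theta),
\end{aligned}
\end{equation}
where $\alpha(\theta)=\zeta(\theta)+\bar M(\theta)-\bar M(0)+\frac12\nd\theta^2$. By (C1) and Lemma~\ref{lem:chain},
\begin{equation}\label{eq:alpha}
|\alpha(\theta)|\le C_Ld(\delta_1+\tau_3\sqrt d)\qquad\text{for }\nd\theta\le2L\sqrt d .
\end{equation}
In particular, $|\alpha|\le Cd$ on $\mathcal N$. Some $\theta\in\mathcal N$ satisfies $\theta^\top D_0^2\bar\theta\ge\sqrt d\,\nd{\bar\theta}$, and at this point the left side of \eqref{eq:lan} is at most $Cd$. Hence $\nd{\bar\theta}\le C\sqrt d$, and
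\[
r(q_0)^2=\nd{\bar\theta}^2+\sum_jV_{jj}/J_{jj}\le Cd .
\]

\textit{Step 2: the complete likelihood.} Let $q=N(m,\diag(v)/n)$ satisfy
\[
r(q)^2=\nd m^2+\sum_jV_{jj}v_j\le L^2d .
\]
The function $\ell-\bar\ell-\zeta_c$ is affine in $\theta$, so its $q$-average equals its value at $m$. Therefore
\begin{equation}\label{eq:key}
\log\int e^{E_q\ell(\theta,z)}\mathrm dz=M_n(m)+\{E_q\bar\ell-\bar\ell(m)\}+\log\int e^{\beta}P_m\,\mathrm dz,
\end{equation}
where $\beta(z)=E_q\zeta_c(\theta,z)-\zeta_c(m,z)$. Taylor's formula at $m$, the definition of $\delta_c$ and (C8) give
\begin{equation}\label{eq:det}
\Big|E_q\bar\ell-\bar\ell(m)+\frac12\sum_jJ_{jj}v_j\Big|\le\delta_cL^2d+nC_2E_q\|\theta-m\|^{2+s_2}\le C_LE_n .
\end{equation}
For the last step, Minkowski's inequality gives $E_q\|\theta-m\|^{2+s_2}\le C(\sum_jv_j/n)^{1+s_2/2}$, and $\sum_jv_j\le L^2d/\underline V$.

\textit{Step 3: the last term of \eqref{eq:key}.} Put $W=Y_c+d$. By Lemma~\ref{lem:chain}, each of $E_q|\zeta_c|$, $|\zeta_c(m)|$ and $|\zeta_c(2m)|$ is at most $\omega W/8$, where $\omega=C_L\tau_6\sqrt d$. Choose $c_L$ so that $\omega\le1$. Then $|\beta|\le\omega W/4$, and Jensen's inequality yields
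\begin{equation}\label{eq:jensen}
\Big|\log\int e^\beta P_m\,\mathrm dz\Big|\le\log\int e^{|\beta|}P_m\,\mathrm dz\le\omega\log\int e^{W/4}P_m\,\mathrm dz .
\end{equation}

To pass from $P_m$ to $P_0$, use the second difference $\Gamma f=f(m)-\frac12f(0)-\frac12f(2m)$, which vanishes on affine functions. Up to an affine function of $\theta$,
\[
\log P_\theta(z)=\bar\ell(\theta)+\tfrac12\nd\theta^2-\alpha(\theta)+\zeta_c(\theta,z).
\]
On the segment $[0,2m]$ we have $-\nabla^2\bar\ell\preceq(\kappa+\delta_c)D_0^2$. So the second differences of these four terms are at most $\frac12(\kappa+\delta_c)L^2d$, $0$, $C_Ld$ and $W/4$, respectively. With $\Lambda=C_L(\kappa+\delta_c)d$, this says that
\[
P_m\le e^{\Lambda+W/4}\sqrt{P_0P_{2m}} .
\]
Since $\int P_{2m}\,\mathrm dz=1$, the Cauchy--Schwarz inequality gives
\[
\int e^{W/4}P_m\,\mathrm dz\le e^\Lambda\Big(\int e^WP_0\,\mathrm dz\Big)^{1/2}\le e^{\Lambda+Cd}.
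\]
Thus \eqref{eq:jensen} is at most $C_L\omega(\kappa+\delta_c)d\le C_LE_n$.

Now insert this bound, \eqref{eq:lan}, \eqref{eq:alpha} and \eqref{eq:det} into \eqref{eq:key}, and add \eqref{eq:entropy}. The lemma follows from \eqref{eq:profile}, because $\nd{\bar\theta}^2=\Delta_n^\top V\Delta_n$ and $\log(eu)-u=-\phi(u)$. \qed

\section{Proof of Theorem \ref{thm:rates}}\label{app:rates}

The constants $C$ below do not depend on $K_*$. By \eqref{eq:small}, Lemma~\ref{lem:exp} applies with any such constant as $L$, once $K_*$ is large.

Let $A=\{\nd\theta>R\}$ and $s=-\log\Pi(A)\ge0$. The integral $\int e^{M_n-M_n(0)+s1_A}\,\mathrm d\Pi$ has mean at most $2$. We work on the part of $\Omega$ where it is at most $4e^d$. This event has probability at least $1-e^{-d}$.

By (C6),
\begin{equation}\label{eq:prior}
\Big|\log\frac{p(\theta)}{p(0)}-\theta^\top\nabla\log p(0)\Big|\le\frac{\tau_5}2\|\theta\|^2 .
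\end{equation}
As $\|\theta\|^2\le\nu\nd\theta^2$, it follows that $|E_q\log\{p(\theta)/p(0)\}|\le g\,r(q)+C\nu\,r(q)^2$. Lemma~\ref{lem:exp} at $q_0$ now shows that $\Delta_n^\top V\Delta_n\le Cd$, and that every $q$ in the theorem satisfies
\begin{equation}\label{eq:lower}
\EL(q)\ge\EL(q_0)\ge b_n-Ca^2 .
\end{equation}
Fix such a $q$ and put $t=r(q)/2$.

\textit{Step 1: $t\le R$.} Otherwise $q(A)\ge1/6$ by \eqref{eq:pz}. Then \eqref{eq:profile}, the Gibbs formula and (C9) give
\[
\EL(q)\le M_n(0)-s\,q(A)+\log(4e^d)\le b_n-K_*a^2+Cd .
\]
For large $K_*$ this contradicts \eqref{eq:lower}.

\textit{Step 2: $t\le Ca$.} We may assume that $t\ge a$. Let $G(t)=\inf_{\nd\theta\ge t}\{\bar M(0)-\bar M(\theta)\}$. We have
\[
M_n(\theta)-M_n(0)=\bar M(\theta)-\bar M(0)+\theta^\top D_0^2\bar\theta+\zeta(\theta),
\]
and $\bar M\le\bar M(0)$ everywhere. So \eqref{eq:pz} and Lemma~\ref{lem:chain} give
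\[
E_qM_n-M_n(0)\le-G(t)/6+C\sqrt d\,t+C\tau_3t^2(\sqrt d+\log t).
\]
Since $J_{jj}\le\kappa V_{jj}$ and $\frac12\log u\le\sqrt u$,
\[
\frac12\sum_j\log(eJ_{jj}v_j)\le\frac p2\log(e\kappa)+\sum_j\sqrt{V_{jj}v_j}\le d+2\sqrt d\,t .
\]
Insert these two bounds and the bound on the prior term into \eqref{eq:profile} and \eqref{eq:entropy}, and compare with \eqref{eq:lower}. Because $\max(\sqrt d,g)\le a\le t$, we obtain
\begin{equation}\label{eq:G}
G(t)\le C_*t^2\varepsilon(t),
\end{equation}
with $C_*$ independent of $K_*$. Take $K_*\ge8C_*$.

If $r_0\le t\le R$, then (C4) and (C9) give $G(t)\ge K_*t^2\varepsilon(t)$, contradicting \eqref{eq:G}. So $t<r_0$. Conditions (C1), (C4) and (C9) then give
\[
G(t)\ge\min\{t^2/4,\;K_*r_0^2\varepsilon(r_0)\}.
\]
The function $t^2\varepsilon(t)$ increases on $[1,\infty)$, so the second entry exceeds the right side of \eqref{eq:G}. Hence, by \eqref{eq:small},
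\[
\tfrac14\le C_*\varepsilon(t)\le C_*\{a/t+\varepsilon(r_0)\}\le C_*a/t+\tfrac18 .
\]
Thus $t\le8C_*a$, which proves the first assertion.

\textit{Step 3: comparison with $q_0$.} If $E_n\le d$, then both $r(q)$ and $r(q_0)$ are at most $C\sqrt d$. Apply Lemma~\ref{lem:exp} at $q$ and at $q_0$, and subtract. Since $\cD(q_0)=0$ and $E_{q_0}\|\theta\|^2=U_n$, inequality \eqref{eq:prior} gives
\[
\cD(q)\le CE_n+g\nd{m-\bar\theta}+\frac{\tau_5}2\big(E_q\|\theta\|^2+U_n\big).
\]
Here $g\nd{m-\bar\theta}\le g^2+\cD(q)/2$. Also, $u\le2+2\phi(u)$ and $1/(nJ_{jj})\le\nu$, so
\[
E_q\|\theta\|^2\le2\|\bar\theta\|^2+2\nu\nd{m-\bar\theta}^2+\sum_j\frac{2+2\phi(J_{jj}v_j)}{nJ_{jj}}\le2U_n+4\nu\cD(q).
\]
By \eqref{eq:small} we may assume $8\tau_5\nu\le1$. Then $\cD(q)\le C(E_n+U_n)+\frac34\cD(q)$, which proves the second assertion. \qed

\section{Proof of Theorem \ref{thm:bvm}}\label{app:bvm}

Theorem~\ref{thm:rates} applies to $q^*$. Let $P=q^*\{\|\theta\|>\eta\}$. Markov's inequality gives $P\lambda_{\min}(V)n\eta^2\le r(q^*)^2$. As $P\le1$,
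\[
P\,\{\lambda_{\min}(V)n\eta^2+\Delta_n^\top V\Delta_n\}\le r(q^*)^2+\Delta_n^\top V\Delta_n\le C(d+E_n).
\]
This is (1). Part (2) is trivial if $E_n>d$, because $\max_jJ_{jj}\ge\lambda_{\min}(V)$. Otherwise, writing $q^*=N(m,\diag(v)/n)$,
\[
\KL(q^*\|q_0)=\frac n2\sum_jJ_{jj}(m_j-\bar\theta_j)^2+\frac12\sum_j\phi(J_{jj}v_j)\le\frac{\max_jJ_{jj}}{\lambda_{\min}(V)}\,\cD(q^*).
\]
Pinsker's inequality gives (2), since rescaling does not change total variation. \qed

\section{Proofs of Corollaries \ref{cor:printed} and \ref{cor:regular}}

\textit{Corollary \ref{cor:printed}.} In case (i), $p\le d\lesssim p$ and $\max_jJ_{jj}\lesssim\max_jV_{jj}$. Since $r_0^2\ge p$ and $z_{\mathbb H}(y)\ge2\sqrt p$,
\[
d\{\delta_1+\delta_c+(\tau_3+\kappa\tau_6)\sqrt d\}\lesssim p(\delta_1+\tau_3\sqrt p)\le R_n .
\]
Moreover $H(d,s_2)\lesssim H(p,s_2)$, $g^2\le\nu\|\nabla\log p(\theta^*)\|^2\lesssim R_n$ and $U_n\le R_n$. So $E_n+U_n\lesssim S_n$, and Theorem~\ref{thm:bvm} gives (i).

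In case (ii), $\ell-M_n$ does not depend on $\theta$. Thus $J=V$ and $\delta_c\le\delta_1$, and $\tau_6$ may be replaced by $\min(\tau_3,\tau_6)$. Now apply (i). \qed

\medskip
\textit{Corollary \ref{cor:regular}.} Take $d=kp$, with a constant $k\ge\log(e\kappa)$. Condition (C4) holds with $\delta_3(t)=b\min(1,\sqrt n/t)$ for a constant $b\in(0,1]$. Take $r_0=4K_*\sqrt d/b$. By (C8), Condition (C1) holds for large $n$, with $\delta_1,\delta_c\lesssim\sqrt{p/n}$. Also $g^2\lesssim p/n$. Hence $E_n\lesssim\sqrt{p^3/n}$, and $a\le2\sqrt d$ for large $n$.

Since $-\log B\lesssim p\log n$, the Gaussian tail of the prior gives the second part of (C9) when $R$ is a large multiple of $\sqrt{np\log n}$. On $[r_0,R]$ we have $t\delta_3(t)\ge br_0\ge2K_*a$, so $K_*a/t\le\delta_3(t)/2$. The other terms of $\varepsilon(t)$ are $O((\sqrt p+\log n)/\sqrt n)$. This is of smaller order than $\delta_3(t)\gtrsim(p\log n)^{-1/2}$. So (C9) holds for large $n$.

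On the event of Theorem~\ref{thm:rates}, $U_n\lesssim p/n$. Both bounds therefore hold with probability at least $1-e^{-k}$, with constants depending on $k$. As $k$ can be arbitrarily large, the corollary follows. \qed

\section{Proofs of Propositions \ref{prop:cov} and \ref{prop:loc}}

\textit{Proposition \ref{prop:cov}.} Marginally $x_i\sim N(\theta,2I_p)$, so $V=I_p/2$, while $J=I_p$. The Hessians of $M_n$ and $\ell$ are non-random and constant. Thus (C1), (C3), (C7) and (C8) hold with $\delta_1=\tau_3=\tau_6=1/n$ and $s_1=s_2=1$. The score is Gaussian with $\Sigma_0=D_0$, which gives (C2) and (C5) with $\tau_1=\tau_2=\tau_4=1$. Conditions (C4) and (C6) hold with $\delta_3=1/2$ and $\tau_5=1$. As $\|\Delta_n\|^2=O_P(p)$,
\[
S_n=O_P\big((p\log n)^2/n+\sqrt{p^3/n}\big)=o_P(1).
\]

We have $E_q\ell(\theta,z)=\ell(m,z)-\frac12\sum_jv_j$. By \eqref{eq:profile}, $\EL(q)$ depends on $v_j$ only through $\frac12\log v_j-\frac12(1+1/n)v_j$. The maximizer is $v_j=n/(n+1)<1$.

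Consider the event that the first coordinate lies within distance one of its mean under $\tilde q^*$, and let $Z\sim N(0,1)$. Under $\tilde q^*$ this event has probability at least $P(|Z|\le1)>0.682$. Under any normal law with covariance $2I_p$ it has probability at most $P(|Z|\le2^{-1/2})<0.521$. \qed

\medskip
\textit{Proposition \ref{prop:loc}.} The function $\sqrt{1+u^2}$ is even and strictly convex, and its first three derivatives are bounded by one in absolute value. Hence $V$ is a positive constant, (C8) holds with $s_1=s_2=1$, and (C1) holds with $\delta_1\lesssim r_0/\sqrt n$. Hoeffding's lemma for bounded variables gives (C2), (C3) and (C7), with $\tau_3=\tau_6\lesssim n^{-1/2}$. The bounded score gives (C5), and (C4) holds because $\bar M$ is even and strictly concave. Finally, $(\log p)'(0)=0$ and
\[
(\log p)''(\theta)=-1+2n^6(n^4+\theta^2)^{-3/2}\in(-1,1],
\]
so (C6) holds with $\tau_5=1$. Thus $S_n=o_P(1)$, and the right side of \eqref{S1} is $O_P(1/n)$.

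Here \eqref{eq:profile} is an equality, and $M_n$ is $n$-Lipschitz. Put $F(q)=\EL(q)-M_n(0)-\log p(0)$. If $E_q\theta^2\le n$, then
\[
F(q)\le n^{3/2}+n/2+\tfrac12\log(2\pi en).
\]
On the other hand, $\log p(\sqrt3n^2)-\log p(0)=n^4/2$, so
\[
F\big(N(\sqrt3n^2,1)\big)\ge n^4/2-O(n^3).
\]
For large $n$, every maximizer therefore has $E_{q^*}\theta^2>n$. The $N(m,\sigma^2)$ density at $u$ is at most a constant times $\{\sigma^2+(u-m)^2\}^{-1/2}$. Hence $q^*([-1,1])=O(n^{-1/2})$, uniformly over samples. \qed

\end{document}
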